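# Nonlinear Least Trimmed Squares under an Exact Mixing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which strong mixing rates guarantee the asymptotic linear representation of the nonlinear least trimmed squares estimator. We consider stationary, identified models with a compact parameter space, a fixed trimming fraction, second-order smoothness and nonsingularity at the true parameter, and an error density near the cut-off points. The representation holds if $k\alpha(k)\to0$ and the gradient of the regression function satisfies an explicit logarithmic Lindeberg-type condition. For continuous symmetric errors independent of the current regressor, this condition is also necessary. Whenever it fails, there is a process with the given marginal law and at least the given mixing rate whose score is asymptotically normal while the estimator is not. No mixing is needed for ergodic data whose errors have a bounded continuous density given the past and the current regressor.

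## 1 Introduction

Least trimmed squares (LTS), due to Rousseeuw (1985), fits a regression to the part of the sample with the smallest squared residuals. For the nonlinear model

$$y_i=h(x_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

Čížek (2001, Theorem 4) established an asymptotic linear representation and asymptotic normality of the nonlinear LTS estimator (NLTS) for independent observations. Víšek (2006) and Zuo (2022) treat the linear model.

Many applications of (1) involve time series. The closest results are those of Čížek (2006, 2008). They require absolute regularity ($\beta$-mixing) with coefficients decreasing faster than $k^{-r/(r-2)}$, where $r>2$ is the order of the moments assumed. Berenguer-Rico and Nielsen (2026) cover cointegrated regressors in a different model, in which the sample splits into good and outlying observations. These results do not say how much dependence NLTS can tolerate.

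This paper answers the question for strong mixing, which is weaker than absolute regularity. Let $\alpha(k)$ be the strong mixing coefficients, and put

$$L=1+|h'_\beta(x,\beta^0)|,\qquad m_n=\min\{m\ge1:n\alpha(m)\le m\}.$$

The decisive condition is

$$k\alpha(k)\to0\quad\text{and}\quad \mathsf E\Big[L^2\log_+\min\Big(\frac{m_nL}{\sqrt n},\frac{\sqrt n}{L}\Big)\Big]\to0.\tag{2}$$

Under the regularity assumptions of Section 3.2, we prove three things.

1. Condition (2) implies the linear representation (Theorem 3). Hence NLTS is asymptotically normal under the condition that Doukhan, Massart and Rio (1994) found for sample means, applied to $L$. For bounded gradients this is $\sum\alpha(k)<\infty$.
2. For every such model with continuous symmetric errors independent of the current regressor, a mixing rate guarantees the representation if and only if it satisfies (2) (Theorem 4). The counterexamples have martingale difference scores and independent trimming indicators, so the failure is caused by the estimator itself.
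3. If the errors have a density given the past and the current regressor that is bounded near the cut-off points and continuous at them, then ergodicity can replace mixing (Theorem 3).

The proofs use no empirical process theory. After linearization, the non-smooth part of the objective function is concave, so it only has to be controlled at finitely many points on each dyadic scale. Several tools are borrowed:

- the dual formula for sums of order statistics (Rockafellar and Uryasev, 2000);
- the separation of a convex kink term (Knight, 1998) and the convexity lemma (Pollard, 1991);
- lagged conditional expectations (Andrews, 1988) and random signs (Rio, 2017) for mixing sequences;
- martingale approximation through conditional densities (Wu, 2005).

Long sojourns near a point also drive the counterexamples of Doukhan, Massart and Rio (1994).

Section 2 defines the estimator. Section 3 contains the assumptions and theorems. The lemmas are proved in the Appendix.

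## 2 Definition of nonlinear least trimmed squares

Let $B\subset\mathbb R^p$ be the parameter space and $r_i(\beta)=y_i-h(x_i,\beta)$. Denote the ordered squared residuals by $r^2_{[1]}(\beta)\le\dots\le r^2_{[n]}(\beta)$. Fix $\lambda\in(0,1)$, and put $h_n=[\lambda n]$ and $\lambda_n=h_n/n$. The NLTS estimator $\hat\beta_n$ is any measurable minimizer over $B$ of

$$S_n(\beta)=\frac1n\sum_{i=1}^{h_n}r^2_{[i]}(\beta).$$

## 3 Consistency and asymptotic linearity of NLTS under dependence

### 3.1 Alternative definition of NLTS, notation

Write $P_n$ for the sample average, and omit the index of a generic observation. Then

$$S_n(\beta)=\max_{t\in\mathbb R}\Phi_n(\beta,t),\qquad \Phi_n(\beta,t)=P_n\min\{r^2(\beta),t\}-(1-\lambda_n)t.\tag{3}$$

Indeed, bounding the minimum by $r^2_{[i]}(\beta)$ for $i\le h_n$ and by $t$ otherwise gives $\Phi_n\le S_n$, with equality at $t=r^2_{[h_n]}(\beta)$. The function $\Phi_n$ is concave in $t$. Replacing $P_n,\lambda_n$ by $\mathsf E,\lambda$ defines $\Phi$ and $S(\beta)=\sup_t\Phi(\beta,t)$.

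The coefficient $\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ determined by $(x_i,\varepsilon_i)_{i\le0}$ and events $A'$ determined by $(x_i,\varepsilon_i)_{i\ge k}$. The letter $C$ denotes finite constants that may change from line to line.

### 3.2 Assumptions

**Assumptions D.**

**D1** The sequence $(x_i,\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic.

**D2** For some $q>0$, the indicator $I=I(|\varepsilon|\le q)$ satisfies $\mathsf EI=\lambda$ and $\mathsf E(I\varepsilon\mid x)=0$.

**D3** Let $N=\{z:\big||z|-q\big|\le\eta_0\}$ for some $\eta_0\in(0,q/2)$. On $N$, the law of $\varepsilon$ given $x$ has a density that is bounded by a constant and continuous at $\pm q$. Its values $f_\pm$ at $\pm q$ satisfy $c_f=\mathsf E(f_++f_-)>0$.

**Assumptions H.**

**H1** The set $B$ is compact, $\beta^0$ is an interior point, and $h(x,\cdot)$ is continuous.

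**H2** Put $d(u)=h(x,\beta^0+u)-h(x,\beta^0)$. Almost surely, $d(u)=g^Tu+\frac12u^TGu+o(|u|^2)$ for a vector $g=g(x)$ and a symmetric matrix $G=G(x)$. For some integrable $M=M(x)\ge1$ and all $u$ in a fixed neighborhood of zero,

$$d(u)^2\le M|u|^2,\qquad |d(u)-g^Tu|\le M|u|^2.$$

**H3** We have $S(\beta)>S(\beta^0)$ for $\beta\ne\beta^0$. With $b_f=\mathsf E[(f_+-f_-)g]$, the matrix

$$J=\mathsf E[Igg^T]-q\,\mathsf E[(f_++f_-)gg^T]+q\,b_fb_f^T/c_f$$

is positive definite.

***Remark* 1** *No moment of $\varepsilon$ is required. By H2, $L=1+|g|$ is square integrable. If $\varepsilon$ is independent of $x$ and $f(q)=f(-q)$, then $b_f=0$ and $J=\{\lambda-2qf(q)\}\,\mathsf Egg^T$. This is the matrix $C_\lambda Q_h$ of Čížek (2001).*

Dependence is restricted by either of the next two assumptions. Put $\rho_n=m_n/n$, which tends to zero if $\alpha(k)\to0$.

**Assumption M.** We have $\alpha(k)\to0$, and a positive sequence $a_n\to0$ satisfies

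$$\rho_n=o(a_n),\qquad \Lambda_n:=\mathsf E\Big[L^2\log_+\frac{\min(\rho_nL,1/L)}{a_n}\Big]\to0.$$

**Assumption P.** Let $\mathcal G_i=\sigma\{x_i,(x_j,\varepsilon_j)_{j<i}\}$. On $N$, the law of $\varepsilon_i$ given $\mathcal G_i$ has a density that is bounded by a constant and continuous at $\pm q$. In this case we set $a_n=n^{-1/2}$.

***Remark* 2** *Assumption P holds if $\varepsilon_i=e_i+e_i'$, where $e_i$ has a bounded continuous density and is independent of $(e_i',\mathcal G_i)$. It therefore permits long-memory linear errors and non-mixing regressors.*

Let $Q_L$ be the non-increasing quantile function of $L$, and put $T(z)=\int_0^{z\wedge1}Q_L^2(u)\,du$.

**Proposition 1** *Suppose that $\mathsf EL^2<\infty$ and $\alpha(k)\to0$.*

1. *We have $m_n=o(\sqrt n)$ if and only if $k\alpha(k)\to0$. Thus (2) is Assumption M with $a_n=n^{-1/2}$.*
2. *Assumption M always holds with $a_n=\rho_n^{1/2}$. If $\mathsf EL^2\log L<\infty$, it holds for all $a_n\to0$ with $\rho_n=o(a_n)$.*
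3. *If $kT(\alpha(k))\to0$, then (2) holds.*

*Proof:* See Appendix A.1. □

The condition in part 3 appears in the central limit theorem of Merlevède and Peligrad (2000).

### 3.3 Asymptotic linearity

For $v=(u,\tau)\in\mathbb R^{p+1}$, put $\phi_n(v)=\Phi_n(\beta^0+u,q^2+2q\tau)$. Define

$$U_n=P_n(I\varepsilon g),\qquad T_n=\lambda_n-P_nI,\qquad W_n=(U_n,T_n),$$

$$\Psi(v)=q\,\mathsf E\big[f_+(\tau+g^Tu)^2+f_-(\tau-g^Tu)^2\big],$$

$$\ell_n(v)=-2u^TU_n+2q\tau T_n+u^T\mathsf E[Igg^T]u.$$

**Theorem 1** *Let Assumptions D and H hold, together with M or P. For every $\delta_n\to0$,*

$$\sup_{|v|\le\delta_n}\frac{|\phi_n(v)-\phi_n(0)-\ell_n(v)+\Psi(v)|}{|v|^2+a_n^2}\to0\quad\text{in probability.}$$

#### 3.3.1 Auxiliary lemmas

Define $\omega(e,\zeta)=(e-\zeta)_+$ for $e\le0$ and $\omega(e,\zeta)=(\zeta-e)_+$ for $e>0$. This function is positively homogeneous, and it is convex and 1-Lipschitz in $\zeta$. Moreover,

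$$0\le\omega(e,\zeta)\le|\zeta|\,I(|e|\le|\zeta|),\qquad\int\omega(e,\zeta)\,de=\zeta^2/2.$$

Observations that cross the cut-off are described by the convex function

$$\kappa(v)=\omega(\varepsilon^2-q^2,\,2\varepsilon g^Tu+2q\tau)\,I(\varepsilon\in N).$$

With $D=\big||\varepsilon|-q\big|$, it satisfies

$$0\le\kappa(v)\le CL|v|\,I(D\le CL|v|,\ \varepsilon\in N).\tag{4}$$

For $\gamma>0$, put $K_\gamma(v)=\kappa(\gamma v)/\gamma^2$.

**Lemma 1** *Under Assumptions D and H, for every $\delta_n\to0$,*

$$\sup_{0<|v|\le\delta_n}|v|^{-2}\,\big|\phi_n(v)-\phi_n(0)-\ell_n(v)+P_n\kappa(v)\big|\to0\quad\text{in probability.}$$

**Lemma 2** *Assume D and H and fix $v$. Let $\mathcal G=\sigma(x_0)$ or, under P, $\mathcal G=\mathcal G_0$. At time zero, $K_\gamma=K_\gamma(v)$ satisfies*

$$K_\gamma\le CL/\gamma,\qquad\mathsf E(K_\gamma\mid\mathcal G)\le CL^2,\qquad \mathsf E(K_\gamma^2\mid\mathcal G)\le CL^2\gamma^{-2}\min(1,\gamma L).$$

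*As $\gamma\to0$, $\mathsf E(K_\gamma\mid\mathcal G)$ converges almost surely to a variable with mean $\Psi(v)$.*

**Lemma 3** *If $Y_i=Y(x_i,\varepsilon_i)$ is stationary and $|Y|\le b$, then for every integer $m\ge1$,*

$$\mathsf E|P_nY-\mathsf EY|\le(2m\,\mathsf EY^2/n)^{1/2}+4b\,\alpha(m).$$

**Lemma 4** *Under the assumptions of Theorem 1, let $a_n\le\delta_n\to0$ and $\mathcal R_n=\{2^ja_n:j\ge0,\ 2^ja_n\le2\delta_n\}$. For each $v$,*

$$\max_{\gamma\in\mathcal R_n}|P_nK_\gamma(v)-\Psi(v)|\to0\quad\text{in probability.}$$

*Proofs:* See Appendix A.1. □

#### 3.3.2 Proof of asymptotic linearity

We may assume $\delta_n\ge a_n$. Finite convex functions on $\mathbb R^{p+1}$ that converge on a dense set converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). It follows that for each $\eta>0$ there are a finite set $F$ and $\eta'>0$ with this property: every convex function within $\eta'$ of $\Psi$ on $F$ is within $\eta$ of $\Psi$ on the unit ball. Otherwise, exhausting a countable dense set by finite sets would contradict the cited theorem.

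Apply this to the convex functions $P_nK_\gamma$. Lemma 4 gives

$$\max_{\gamma\in\mathcal R_n}\ \sup_{|v|\le\gamma}\gamma^{-2}|P_n\kappa(v)-\Psi(v)|\to0\quad\text{in probability.}$$

For each $|v|\le\delta_n$, some $\gamma\in\mathcal R_n$ satisfies $|v|\le\gamma\le2|v|+a_n$. Lemma 1 completes the proof. □

### 3.4 Consistency

**Theorem 2** *Under Assumptions D and H, $\hat\beta_n\to\beta^0$ almost surely.*

*Proof:* The function $\Phi_n(\beta^0,\cdot)$ is concave with right derivative $T_n$ at $q^2$. Hence

$$S_n(\beta^0)\le\Phi_n(\beta^0,q^2)+|T_n|\,\big|r^2_{[h_n]}(\beta^0)-q^2\big|.$$

By the ergodic theorem, $T_n\to0$ and the order statistic stays bounded. Therefore $\limsup S_n(\beta^0)\le\Phi(\beta^0,q^2)\le S(\beta^0)$.

For $\beta\ne\beta^0$, choose $t\ge0$ with $\Phi(\beta,t)>S(\beta^0)$. By bounded convergence, $\beta$ has a neighborhood $O$ such that

$$\mathsf E\inf_{\beta'\in O}\min\{r^2(\beta'),t\}-(1-\lambda)t>S(\beta^0).$$

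By (3) and the ergodic theorem, $\liminf_n\inf_OS_n>S(\beta^0)$. Finitely many such neighborhoods cover the complement in $B$ of any open ball around $\beta^0$. □

### 3.5 Asymptotic normality

Put $\psi_i=I_i\varepsilon_ig_i+q(\lambda-I_i)b_f/c_f$.

**Theorem 3** *Let Assumptions D and H hold, together with M or P. Then*

$$\hat\beta_n-\beta^0=J^{-1}P_n\psi+o_p(|W_n|+a_n).\tag{5}$$

*In particular, (5) holds with $a_n=n^{-1/2}$ under (2).*

*Proof:* Let

$$u^*=J^{-1}(U_n+qT_nb_f/c_f),\qquad \tau(u)=(T_n-b_f^Tu)/c_f.$$

Completing squares gives

$$\ell_n(v)-\Psi(v)=(u-u^*)^TJ(u-u^*)-qc_f\{\tau-\tau(u)\}^2+\xi_n,$$

where $\xi_n$ does not depend on $v$.

Let $u$ be either $u^*$ or $\hat u=\hat\beta_n-\beta^0$, and put $R=|u|+|W_n|+a_n$. Theorem 2 and the ergodic theorem give $R\to0$ in probability. Choose $\delta_n\to0$ so slowly that, with probability tending to one, all points $(u,\tau)$ with $|\tau-\tau(u)|\le R$ have norm at most $\delta_n$. On this segment, the error in Theorem 1 is $o_p(R^2)$.

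With probability tending to one, $\phi_n(u,\cdot)$ is therefore larger at the midpoint of the segment than at either end. By concavity, its global maximum lies in the segment. Thus (3) gives

$$S_n(\beta^0+u)=\phi_n(0)+\xi_n+(u-u^*)^TJ(u-u^*)+o_p(R^2).$$

Since $S_n(\hat\beta_n)\le S_n(\beta^0+u^*)$ and $J$ is positive definite,

$$|\hat u-u^*|^2=o_p\big(|\hat u-u^*|^2+|W_n|^2+a_n^2\big).$$

Hence $\hat u-u^*=o_p(|W_n|+a_n)$. Finally, $u^*=J^{-1}P_n\psi+O(1/n)$ and $1/n=o(a_n)$. □

**Corollary 1** *Let Assumptions D and H hold. Suppose that either*

1. *$\sum_k\int_0^{\alpha(k)}Q_L^2(u)\,du<\infty$; or*
2. *(2) or P holds, and $(I_i\varepsilon_ig_i,\,I_i-\lambda)$ is a martingale difference sequence.*

*Then*

$$\sqrt n(\hat\beta_n-\beta^0)\xrightarrow{F}N(0,J^{-1}\Sigma J^{-1}),\qquad\Sigma=\sum_{k\in\mathbb Z}\mathsf E\psi_0\psi_k^T.$$

*Proof:* In case 1, $T(\alpha(k))$ is monotone and summable, so Proposition 1 gives (2). Doukhan, Massart and Rio (1994) prove that a centered, square integrable, stationary sequence $Y_i$ with $\sum_k\int_0^{\alpha(k)}Q_{|Y|}^2<\infty$ has absolutely summable covariances and satisfies the central limit theorem. This applies to all linear combinations of $(I\varepsilon g,\lambda-I)$, because they are bounded by $CL$.

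In case 2, use the central limit theorem for stationary ergodic square integrable martingale differences (Billingsley, 1961). In both cases $W_n=O_p(n^{-1/2})$, and (5) applies. □

***Remark* 3** *Suppose that $\varepsilon_i$ is independent of $\mathcal G_i$. Then D and H already imply case 2. If also $f(q)=f(-q)$, we obtain the representation and the covariance matrix of Čížek (2001, Theorem 4) for arbitrary stationary ergodic regressors. Under (2) or P, formula (5) also transfers to $\hat\beta_n$ any non-Gaussian limit of $W_n$ whose normalizing factor is $O(\sqrt n)$.*

### 3.6 Necessity of the mixing condition

**Theorem 4** *Fix $h$ and a law of $(x,\varepsilon)$ satisfying D2, D3 and H, such that $\varepsilon$ is independent of $x$ and has a continuous symmetric distribution. Let $\bar\alpha(k)$ be non-increasing with limit zero. Let $\mathcal P$ be the class of stationary sequences with this marginal law and $\alpha(k)\le\bar\alpha(k)$ for all $k\ge1$. The following are equivalent.*

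1. *Condition (2) holds with $\bar\alpha$ in place of $\alpha$.*
2. *Representation (5) holds with $a_n=n^{-1/2}$ for every sequence in $\mathcal P$.*
3. *The limit law of $\sqrt n(\hat\beta_n-\beta^0)$ is $N(0,J^{-1}\mathsf E[I\varepsilon^2gg^T]J^{-1})$ for every sequence in $\mathcal P$ whose $I_i$ are independent and whose $I_i\varepsilon_ig_i$ are martingale differences.*

*If statement 1 fails, some sequence of the kind described in statement 3 satisfies, for a constant $c>0$ and all large $z$,*

$$\limsup_{n\to\infty}P\big(\sqrt n\,|\hat\beta_n-\beta^0|>z\big)\ge cz^{-2}.\tag{6}$$

*If statement 1 fails although $k\bar\alpha(k)\to0$, the right side can be replaced by $c$, so that $\hat\beta_n$ is not $\sqrt n$-consistent.*

Decreasing $\alpha$ decreases $m_n$, so statement 1 implies statement 2 by Theorem 3. Statement 2 implies statement 3 by the martingale central limit theorem, since $b_f=0$ and $W_n=O_p(n^{-1/2})$. Inequality (6) excludes every normal limit. It remains to construct the counterexample.

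From now on, (2) fails for $\bar\alpha$. The quantities $m_n$ and $\Lambda_n$ refer to $\bar\alpha$ and $a_n=n^{-1/2}$.

#### 3.6.1 Construction of the process

Let $F_*$ be the distribution function of $|\varepsilon|$. Take independent variables $I$, $\sigma$ and $\xi$, where $I$ is Bernoulli($\lambda$), $\sigma$ is a symmetric sign and $\xi$ is uniform on $(0,1)$. Represent the error as

$$\varepsilon=\begin{cases}\sigma F_*^{-1}(\lambda(1-\xi))&\text{if }I=1,\\ \sigma F_*^{-1}(\lambda+(1-\lambda)\xi)&\text{if }I=0.\end{cases}\tag{7}$$

Then $I=I(|\varepsilon|\le q)$, and $D$ increases with $\xi$ for either value of $I$. By D3, there is $\xi_0\in(0,1)$ such that $\xi\le\xi_0$ implies $\varepsilon\in N$ and $D\le C\xi$. Let $\mu$ be the product law of $(x,\xi)$.

For $\nu\le p$ and $\ell\in\{2^j:j\in\mathbb Z\}$, let $X_{\nu,\ell}$ be the set of $x$ such that $\max_j|g^{(j)}|$ lies in $[\ell,2\ell)$ and is first attained at coordinate $\nu$. Since $J\ne0$, we can fix a set $X_{\nu_0,\ell_0}$ of positive probability.

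Let $\theta\in(0,\xi_0/2)$. A *type* is a quadruple $(n,\nu,\ell,k)$ with $P(x\in X_{\nu,\ell})>0$ and an integer *length* $k\ge1$. Associate with it

$$\gamma=k\ell/n,\qquad s=\gamma\sqrt n,\qquad w=\theta k\ell^2/n,\qquad \mathcal C=X_{\nu,\ell}\times[w,2w).$$

We call $\mathcal C$ its *cell*. A *stage* is a finite set of types with a common $n$, together with an integer *target* $z$.

**Lemma 5** *For every such $\theta$ and every integer $s_0\ge1$, there are $c_*>0$, a sequence of stages, and a probability $\pi$ for each of their types, with the following properties.*

(a) *Along the stages, $n$ increases strictly and $\max\gamma\to0$. The targets are the integers $z\ge s_0$, each occurring infinitely often.*

(b) *Each type satisfies $\ell\ge\ell_0$, $s\ge z$, $k\ell^2\le n$ and $k\le n/2$.*

(c) *All cells are disjoint, and $\pi k\le\mu(\mathcal C)/100$.*

(d) *For every $j\ge1$, the sum of $\pi k$ over all types with $k>j$ is at most $\bar\alpha(j)$.*

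(e) *Within each stage, $c_*z^{-2}\le n\sum\pi\le1/10$. If $k\bar\alpha(k)\to0$, then $n\sum\pi=c_*$.*

*Proof:* See Appendix A.2. □

For each type $\iota$ and each $j\in\mathbb Z$, let a trigger $(\iota,j)$ fire with probability $\pi_\iota$, independently of all others. A fired trigger covers the times $j,\dots,j+k_\iota-1$. A time receives type $\iota$ if exactly one fired trigger covers it and that trigger has type $\iota$. All other times receive type 0.

The probability $\bar\pi_\iota$ of receiving type $\iota$ is at most $\pi_\iota k_\iota$. By (c), type 0 has probability $\bar\pi_0\ge0.99$, and

$$\mu_0=\Big\{\mu-\sum_\iota\bar\pi_\iota\,\mu(\cdot\mid\mathcal C_\iota)\Big\}\Big/\bar\pi_0$$

is a probability measure with $\mu/2\le\mu_0\le2\mu$.

Given the types, draw the pairs $(x_i,\xi_i)$ independently, from $\mu(\cdot\mid\mathcal C_\iota)$ at times of type $\iota$ and from $\mu_0$ at times of type 0. Draw independent copies $(I_i,\sigma_i)$ of $(I,\sigma)$, independently of everything else, and define $\varepsilon_i$ by (7).

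This sequence has the required marginal law. It is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. Its $I_i$ are independent, and the independent signs make $I_i\varepsilon_ig_i$ martingale differences.

To bound $\alpha(k)$, recompute the observations at times $i\ge k$ after deleting all triggers with $j\le0$. The result is independent of the observations at times $i\le0$. By (d), it differs from the original with probability at most

$$\sum_\iota\pi_\iota(k_\iota-k)_+\le\bar\alpha(k).$$

Hence $\alpha(k)\le\bar\alpha(k)$, and the sequence belongs to $\mathcal P$.

#### 3.6.2 Proof of the lower bound

The next lemma shows that one trigger displaces the estimator.

**Lemma 6** *One can choose $\theta$, $s_0$ and $\eta>0$, and events $\Omega_n$ with $P(\Omega_n)\to1$, so that the following holds in all sufficiently late stages. For every type $\iota$ in the stage and every $1\le j\le n/2$,*

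$$P\big(\Omega_n^c\cup\{\sqrt n\,|\hat\beta_n-\beta^0|>\eta s_\iota\}\ \big|\ (\iota,j)\text{ fires}\big)\ge0.6.$$

*Proof:* See Appendix A.2. □

Consider the triggers of one stage with $1\le j\le n/2$. Given that one of them fires, another does so with probability at most $1/10$, by (e). The events that a specified trigger is the only one of them to fire are disjoint. Summing over these events and using (b), we obtain

$$P\big(\sqrt n\,|\hat\beta_n-\beta^0|>\eta z\big)\ge\tfrac12[n/2]\sum\pi-P(\Omega_n^c).$$

Let $n$ run through the stages with target $z$. Property (e) gives (6) and the last assertion of Theorem 4. □

***Remark* 4** *The logarithmic part of (2) matters even at geometric mixing rates. Suppose that $k\bar\alpha(k)\to0$ and $\bar\alpha(k)>0$ for all $k$, so that $m_n\to\infty$. Along a sufficiently sparse subsequence, give $L$ an atom of mass $m_n/(n\log m_n)$ at $\sqrt{n/m_n}$. Then $\mathsf EL^2<\infty$, but $\Lambda_n\ge1/2$ along that subsequence.*

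## 4 Conclusion

Condition (2) is sufficient for the linear representation of NLTS under Assumptions D and H. For continuous symmetric errors independent of the current regressor, it is the exact condition on the mixing rate. The obstruction is a cluster of residuals near the trimming cut-off, which can be present even when the score obeys its usual central limit theorem. A bounded density given the past, continuous at the cut-off points, removes this obstruction. Nonstationary regressors, discontinuous regression functions and vanishing trimming fractions are not covered.

## A Proofs of lemmas and other auxiliary propositions

### A.1 Proofs for the linear representation

**Proof of Proposition 1.** *Part 1.* If $k\alpha(k)\to0$, then for each $\eta>0$ the integer $m=\lceil\eta\sqrt n\rceil$ eventually satisfies $n\alpha(m)\le m$. Conversely, suppose that $m_n=o(\sqrt n)$ and take $n=k^2$. For large $k$,

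$$k\alpha(k)\le k\alpha(m_n)\le m_n/\sqrt n\to0.$$

*Part 2.* The first claim follows from $\min(\rho_nL,1/L)\le\rho_n^{1/2}$. For the second, eventually $\Lambda_n\le\mathsf E[L^2\log L;\,L>a_n/\rho_n]$, which tends to zero.

*Part 3.* Since $L\ge1$, we have $k\alpha(k)\to0$. The sequence $m=m_n$ is non-decreasing. If it is bounded, then $\Lambda_n\le C\,\mathsf E[L^2;L>\sqrt n/C]\to0$.

Otherwise $m\to\infty$, and minimality of $m$ gives $m/n\le2\alpha(m-1)$ for $m\ge2$. For $1\le s\le\sqrt m$, Markov's inequality yields

$$P(L>s\sqrt n/m)\le2\,\mathsf EL^2\,ms^{-2}\alpha(m-1).$$

We have $\mathsf E[L^2;A]\le T(P(A))$ for every event $A$, and concavity gives $T(cz)\le cT(z)$ for $c\ge1$. Therefore

$$\Lambda_n\le\int_1^{\sqrt m}\mathsf E[L^2;L>s\sqrt n/m]\,\frac{ds}s\le\mathsf EL^2\cdot mT(\alpha(m-1))\to0.\qquad\square$$

**Proof of Lemma 1.** Put $d=d(u)$, $t=q^2+2q\tau$, $e=\varepsilon^2-q^2$ and $\zeta=2\varepsilon d-d^2+2q\tau$. Then

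$$\min\{(\varepsilon-d)^2,t\}=I(\varepsilon-d)^2+(1-I)t-\omega(e,\zeta).$$

Hence the expression inside the absolute value in the lemma equals

$$u^T\{P_n(Igg^T-I\varepsilon G)-\mathsf E[Igg^T]\}u+P_n\varrho(v),$$

where

$$\varrho(v)=-2I\varepsilon\big(d-g^Tu-\tfrac12u^TGu\big)+I\{d^2-(g^Tu)^2\}-\{\omega(e,\zeta)-\kappa(v)\}.$$

The matrix in braces tends to zero by the ergodic theorem, because $\mathsf E[I\varepsilon G]=0$ by D2.

Almost surely, $\varrho(v)=o(|v|^2)$. For its first two terms this is H2. Its last term vanishes for small $v$, because $e\ne0$ almost surely.

We also have $|\varrho(v)|\le CM|v|^2$ in a fixed neighborhood of zero. Only the last term needs an argument.

- If $\varepsilon\in N$, the Lipschitz property of $\omega$ bounds it by $|2\varepsilon(d-g^Tu)-d^2|\le CM|u|^2$.
- If $\varepsilon\notin N$, then $\kappa(v)=0$. For $|\sqrt t-q|\le\eta_0/2$, a nonzero value of $\omega(e,\zeta)$ requires $|d|\ge\eta_0/2$. In that case $\omega(e,\zeta)\le\max\{t,(q+|d|)^2\}\le Cd^2$.

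Dominated convergence gives $\mathsf E\sup_{0<|v|\le\delta_n}|\varrho(v)|/|v|^2\to0$. Markov's inequality finishes the proof. □

**Proof of Lemma 2.** The bounds follow from (4) and $P(D\le z,\varepsilon\in N\mid\mathcal G)\le C\min(1,z)$.

Let $f$ be the conditional density, and substitute $\varepsilon=\pm(q+\gamma z)$. By homogeneity, the part of $\mathsf E(K_\gamma\mid\mathcal G)$ coming from the neighborhood of $\pm q$ is

$$\int_{|z|\le\eta_0/\gamma}\omega\big(2qz+\gamma z^2,\ \pm2(q+\gamma z)g^Tu+2q\tau\big)\,f(\pm(q+\gamma z))\,dz.$$

The integrand is at most $CL$ and vanishes for $|z|>CL$. The integral therefore converges to

$$f(\pm q)\int\omega\big(2qz,2q(\tau\pm g^Tu)\big)\,dz=qf(\pm q)(\tau\pm g^Tu)^2.$$

Taking $\mathcal G=\sigma(x_0)$ and using dominated convergence gives $\mathsf EK_\gamma\to\Psi(v)$. For either choice of $\mathcal G$, the mean of the limit is $\lim\mathsf EK_\gamma=\Psi(v)$. □

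**Proof of Lemma 3.** Let $\mathcal F_i$ be generated by the observations up to time $i$. The centered variables $Y_i-\mathsf E(Y_i\mid\mathcal F_{i-m})$ have second moments at most $\mathsf EY^2$ and are orthogonal at lags of at least $m$. Their average thus has second moment at most $2m\,\mathsf EY^2/n$.

Next, $\mathsf E|\mathsf E(Y_m\mid\mathcal F_0)-\mathsf EY|$ is the covariance of $Y_m$ with an $\mathcal F_0$-measurable sign. It is at most $4b\alpha(m)$ by the inequality $|\mathsf{cov}(X,Y)|\le4\|X\|_\infty\|Y\|_\infty\alpha(m)$ of Ibragimov (1962). □

**Proof of Lemma 4.** All sums and maxima over $\gamma$ refer to $\mathcal R_n$.

*Under Assumption M.* Lemma 2 gives $\max_\gamma|\mathsf EK_\gamma-\Psi(v)|\to0$, so it suffices to bound $(P_n-\mathsf E)K_\gamma$. Fix an integer $A\ge1$, and put $m=Am_n$ and $b=n/m$. Write $K_\gamma=K^{(1)}_\gamma+K^{(2)}_\gamma+K^{(3)}_\gamma$ according to the three cases

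$$L>1/\gamma,\qquad b\gamma<L\le1/\gamma,\qquad L\le\min(b\gamma,1/\gamma).$$

All the variables $K^{(1)}_\gamma$ are bounded by $CL^2I(L>1/(2\delta_n))$. Its expectation tends to zero.

For the second part, consider the number of $\gamma\in\mathcal R_n$ with $\gamma\le\min(A\rho_nL,1/L)$. It is zero unless $L\ge a_n/(A\rho_n)$, and it is at most

$$1+\log_2A+2\log_+\{\min(\rho_nL,1/L)/a_n\}.$$

Lemma 2 therefore gives

$$\sum_\gamma\mathsf EK^{(2)}_\gamma\le C\Lambda_n+C(1+\log A)\,\mathsf E[L^2;L\ge a_n/(A\rho_n)]\to0.$$

For the third part, take independent symmetric signs $\sigma_\gamma$, and put $Y=\sum_\gamma\sigma_\gamma K^{(3)}_\gamma$. Only scales $\gamma\ge\max(a_n,L/b)$ contribute. Summing geometric series in Lemma 2 gives $|Y|\le Cb$ and

$$\frac mn\,\mathsf E_\sigma\mathsf EY^2=\frac1b\sum_\gamma\mathsf E\big(K^{(3)}_\gamma\big)^2\le C\,\mathsf E\big[L^2\min(A\rho_nL/a_n,1)\big]\to0.$$

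For real numbers $y_\gamma$, Jensen's inequality gives $\max_\gamma|y_\gamma|\le\mathsf E_\sigma|\sum_\gamma\sigma_\gamma y_\gamma|$. Apply Lemma 3 for fixed signs, and then average over the signs:

$$\mathsf E\max_\gamma|(P_n-\mathsf E)K^{(3)}_\gamma|\le o(1)+Cb\,\alpha(m)\le o(1)+C/A.$$

The last step uses $\alpha(m)\le\alpha(m_n)\le\rho_n$. The constant does not depend on $A$, so we may let $A\to\infty$.

*Under Assumption P.* The variables $K_{\gamma,i}-\mathsf E(K_{\gamma,i}\mid\mathcal G_i)$ are martingale differences. By Lemma 2, the second moments of their averages, summed over $\gamma$, are at most

$$C\,\mathsf E[L^2\min(1,2\delta_nL)]\sum_\gamma(n\gamma^2)^{-1}\to0.$$

Let $\chi_i$ be the limit in Lemma 2 at time $i$. Dominated convergence gives $\mathsf E\max_\gamma|\mathsf E(K_{\gamma,i}\mid\mathcal G_i)-\chi_i|\to0$. The ergodic theorem gives $P_n\chi\to\Psi(v)$. □

### A.2 Proofs for the counterexample

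**Proof of Lemma 5.** Call $\sum\pi k$ the *mass* of a stage. For each target $z$, we first construct stages with arbitrarily large $n$ whose mass tends to zero and is at most $\bar\alpha(k_{\max})/2$. Here $k_{\max}$ is the largest length in the stage.

*Case 1: $k\bar\alpha(k)\ge c_0>0$ for infinitely many $k$.* For a large such $k$, take the single type $(n,\nu_0,\ell_0,k)$ with $n=[(k\ell_0/z)^2]$. Then $s\ge z$ and $w=\theta s^2/k\ge\theta/k$. Both $w$ and $\gamma$ tend to zero as $k\to\infty$, and (b) holds for large $k$. Put $\pi=c_1/k^2$, where

$$c_1=\min\Big\{\frac{c_0}2,\ \frac{\theta P(x\in X_{\nu_0,\ell_0})}{100},\ \frac1{10\ell_0^2}\Big\}.$$

The inequality in (c) and the bound on the mass follow. Property (e) holds with $c_*=c_1\ell_0^2/2$.

*Case 2: $k\bar\alpha(k)\to0$.* Now $m_n=o(\sqrt n)$, and $\Lambda_n\ge c_0>0$ along a subsequence. On this subsequence $m_n\ge2$, since $m_n=1$ gives $\Lambda_n=0$.

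For a large such $n$, take all types in which $k$ is a power of two and

$$z\sqrt n/\ell\le k\le\min(m_n-1,\,n/\ell^2).\tag{8}$$

These inequalities imply $k\ge s^2\ge1$, so every power of two in this range is an integer. They also imply $z\sqrt n/m_n\le\ell\le\sqrt n$ and $\gamma\le1/\ell$. Hence the stage is finite, $\min\ell\to\infty$, $\max\gamma\to0$, and (b) holds for large $n$. The cells within the stage are disjoint.

If $L>\sqrt n/m_n$ and $n$ is large, then $x$ lies in some $X_{\nu,\ell}$ with $\ell\le L\le3\sqrt p\,\ell$. For this $\ell$, the number of powers of two satisfying (8) is at least

$$\log_+\min(m_nL/\sqrt n,\sqrt n/L)-C_z.$$

Summing over the types of the stage, we obtain for large $n$

$$Z:=\sum\ell^2P(x\in X_{\nu,\ell})\ge\frac{\Lambda_n-C_z\mathsf E[L^2;L>\sqrt n/m_n]}{9p}\ge\frac{c_0}{18p}.$$

Put

$$c_*=\min\Big\{\frac1{10},\frac{\theta c_0}{1800p}\Big\},\qquad\pi=\frac{c_*\mu(\mathcal C)}{\theta Zk}.$$

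Then $\pi k\le\mu(\mathcal C)/100$ and $n\sum\pi=c_*$. By minimality of $m_n$, the mass is at most

$$c_*(m_n-1)/n\le c_*\bar\alpha(m_n-1)\le\bar\alpha(k_{\max})/2.$$

It tends to zero because $m_n/n\to0$.

*Choice of the sequence.* List the targets so that each occurs infinitely often. Choose the stages successively, with $n$ so large that (a) holds, each mass is at most half the preceding one, and the new cells are disjoint from all earlier cells. Disjointness can be achieved because $w\to0$ in Case 1 and $\min\ell\to\infty$ in Case 2.

For a given $j$, the stages containing a length greater than $j$ have total mass at most twice that of the first such stage. This is at most $\bar\alpha(j)$, which proves (d). □

**Proof of Lemma 6.** The constants $C$ and $C_1$ below do not depend on $\theta$, $s_0$ or $\eta\in(0,1]$. Let $\delta_n$ be the largest $\gamma$ in the stage with sample size $n$. Let $\Omega_n$ be the event that

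- $P_nM\le2\,\mathsf EM$;
- at least $n/2$ of the times $1,\dots,n$ have type 0;
- the supremum in Lemma 1 is at most one.

The ergodic theorem and Lemma 1 give $P(\Omega_n)\to1$ along the stages.

Condition on the firing of $(\iota,j)$. This trigger covers $k$ times in $\{1,\dots,n\}$. Call those that receive type $\iota$ the *cluster*. The observations at times not covered by this trigger keep their unconditional law, and covered times outside the cluster have type 0. Thus, for each $i$, the law of $(x_i,\xi_i)$ restricted to the event that $i$ is outside the cluster is at most $2\mu$.

Put $\lambda_*=\min(\lambda,1-\lambda)$ and $C_1=16/\lambda_*$. For $s_0$ and $n$ large, each of the following four events has conditional probability at least $0.9$.

**(E1)** $|\sum_{i\le n}I_i-h_n|\le3\sqrt n$.

This follows from Chebyshev's inequality.

**(E2)** Either fewer than $n/2$ times have type 0, or, for each value of $I$, at least $3\sqrt n$ observations have that value and $\xi_i\le C_1/\sqrt n$.

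Given at least $n/2$ times of type 0, each count dominates a binomial variable with mean at least $4\sqrt n$, because $\mu_0\ge\mu/2$.

**(E3)** Each of the four classes determined by $I_i$ and the sign of $\varepsilon_ig_i^{(\nu)}$ contains at least $\lambda_*k/8$ members of the cluster.

Each covered time is covered by another trigger with probability at most $1/100$. By Markov's inequality, the cluster has at least $k/2$ members with probability at least $0.98$. Their classes are independent, and each class has probability at least $\lambda_*/2$. Since $k\ge s^2\ge s_0^2$, Chebyshev's inequality applies.

**(E4)** $\displaystyle\Delta:=2\eta\gamma n|U_n|+\sum_{i\le n}\sup_{|u|\le\eta\gamma}\kappa_i(u,0)\le C\eta s^2$.

The cluster contributes at most $C\eta\gamma k\ell=C\eta s^2$ to $\Delta$. For the remaining observations, the independent signs bound the expected score contribution by $C\eta\gamma\sqrt n$. Inequality (4) bounds the expected kink contribution by $Cn\eta^2\gamma^2$. Both are at most $C\eta s^2$, so Markov's inequality gives (E4).

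It remains to show that $\Omega_n$ and (E1)–(E4) together imply $|\hat\beta_n-\beta^0|>\eta\gamma$.

*A point with a small objective value.* Let $\mathcal A_0$ index the $h_n$ smallest $|\varepsilon_i|$. By (E1) and (E2), it differs from $\{i:I_i=1\}$ in at most $3\sqrt n$ indices, all with $\xi_i\le C_1/\sqrt n$. Since

$$n\phi_n(0)=\sum_iI_i\varepsilon_i^2+\Big(h_n-\sum_iI_i\Big)q^2,$$

it follows that $\sum_{\mathcal A_0}\varepsilon_i^2\le n\phi_n(0)+C$.

Members of the cluster have $\xi_i\ge w=\theta s\ell/\sqrt n$. If $s_0>C_1/(\theta\ell_0)$, they therefore belong to $\mathcal A_0$ exactly when $I_i=1$.

Suppose that $\sum_{\mathcal A_0}\varepsilon_ig_i^{(\nu)}\ge0$. In the opposite case, reverse all signs in what follows. Using (E3), remove from $\mathcal A_0$ exactly $\lceil\lambda_*k/8\rceil$ cluster members with $\varepsilon_ig_i^{(\nu)}<0$. Insert the same number of cluster members with $I_i=0$ and $\varepsilon_ig_i^{(\nu)}>0$.

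The exchanged observations satisfy $|\varepsilon_i^2-q^2|\le Cw$ and $|\varepsilon_ig_i^{(\nu)}|\ge q\ell/2$. Since $kw=\theta s^2$ and $k\ell=n\gamma$, the new set $\mathcal A$ satisfies

$$\sum_{\mathcal A}\varepsilon_i^2\le n\phi_n(0)+C+C\theta s^2,\qquad\sum_{\mathcal A}\varepsilon_ig_i^{(\nu)}\ge c_2n\gamma,\qquad c_2=\lambda_*q/8.$$

On $\mathcal A$ we have $|\varepsilon_i|\le2q$, so H2 gives

$$r_i^2(\beta^0+u)\le\varepsilon_i^2-2\varepsilon_ig_i^Tu+(4q+1)M_i|u|^2.$$

Let $u_1$ be $t\gamma$ times the $\nu$th unit vector, where $0<t\le1$. As $\mathcal A$ has $h_n$ elements,

$$nS_n(\beta^0+u_1)\le n\phi_n(0)+C+(C\theta-2c_2t+Ct^2)s^2.$$

Choose first $t$ small, then $\theta$ small, and then $s_0$ large. This gives a constant $c_3>0$ such that

$$nS_n(\beta^0+u_1)\le n\phi_n(0)-c_3s^2.$$

*Points near $\beta^0$.* For $|u|\le\eta\gamma$, formula (3), the definition of $\Omega_n$ and (E4) give

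$$nS_n(\beta^0+u)\ge n\phi_n(u,0)\ge n\phi_n(0)-\Delta-\eta^2s^2\ge n\phi_n(0)-C\eta s^2.$$

Choose $\eta$ with $C\eta<c_3$. Then no such point minimizes $S_n$, and hence $\sqrt n\,|\hat\beta_n-\beta^0|>\eta s$. □
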